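# EMPIRICAL LIKELIHOOD BANDS FOR A SMOOTHED DENSITY: WILKS' THEOREM AND BOOTSTRAP CALIBRATION TO ALL ORDERS

Claude

*Autonomous unpublished manuscript*

**SUMMARY.** Hall and Owen proved an extreme value limit for the supremum of the empirical loglikelihood ratio of a kernel density estimator. We replace the limit by an asymptotic expansion of arbitrary order, in integer powers of $(nh)^{-1}$, where $n$ is the sample size and $h$ the bandwidth. We assume that the data are univariate, that the kernel is smooth and rapidly decreasing, and that $n^{-1+\gamma}\le h\le n^{-\gamma}$ for some $\gamma>0$. The density need only be bounded away from zero and infinity near the interval of interest. As a band for the mean of the estimator, Hall and Owen's bootstrap band is shown to have coverage error at most $(nh)^{-1}n^{o(1)}$. With $k$ nested levels of slightly jittered resampling the bound becomes $(nh)^{-k}n^{o(1)}$, for every fixed $k$. Coverage of the density itself involves an additional bias term.

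**KEY WORDS.** Confidence bands, coverage error, density estimation, Edgeworth expansion, empirical likelihood, iterated bootstrap, Wilks' theorem.

**SHORT TITLE.** Bands to all orders.

## 1. INTRODUCTION

Hall and Owen (1989) carried the empirical likelihood method of Owen (1988) over to curve estimation. Their band consists of the curves whose pointwise loglikelihood ratio stays below a given level throughout an interval. Their main result, an infinite parameter Wilks' theorem, gives an extreme value limit for the supremum of that ratio. They also showed that a level chosen by the bootstrap gives asymptotically correct coverage. Neither theorem has a rate, and second-order theory was expressly left aside.

For a finite parameter much more is known. Empirical likelihood regions have coverage error of order $n^{-1}$, which can be corrected to $n^{-2}$ (DiCiccio, Hall and Romano 1991), and bootstrap iteration reduces coverage error repeatedly (Beran 1987; Hall and Martin 1988). Chen (1996) studied the accuracy of empirical likelihood for a density at one point. Our purpose is to obtain a theory of all orders for the entire band, with $nh$ in the role of $n$.

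Hall (1991) showed that extreme value approximations to suprema of this kind converge logarithmically slowly and that the bootstrap does substantially better. Hall (1993) applied Edgeworth methods to bootstrap bands for conventional curve estimators. General Gaussian and bootstrap approximations are given by Chernozhukov, Chetverikov and Kato (2014) and Cattaneo, Masini and Underwood (2026), and Imai (2026) corrects for Studentization.

The nearest recent work concerns maxima of high-dimensional vectors. Koike (2026) proves a second-order expansion, and second-order accuracy of a double bootstrap, assuming Stein kernels and an invertible covariance matrix. The preprints arXiv:2612.33613 and arXiv:2612.50355 give expansions of any fixed order for finitely many normalized or self-normalized sums. A band poses a further difficulty. To reproduce a supremum to high accuracy one needs a very fine grid, and on that grid the covariance matrix is almost singular. We know of no earlier expansion of all orders for the supremum of a kernel statistic over an interval, and of no earlier calibration of such a band with coverage error $o\{(nh)^{-1}\}$.

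Our main tool, Lemma 6.2, bounds the derivatives of a band probability however fine the grid. It combines polynomial interpolation with the sign property of mixed derivatives used by Slepian (1962). Its closest antecedent is the theorem of Azaïs and Wschebor (2001) that the maximum of a smooth, nondegenerate Gaussian process has a smooth distribution. We also borrow the device of splitting off a smooth component of the sampling distribution and integrating by parts (e.g. Bally and Caramellino 2016), and the convolution identity of Bergström (1951). The analysis of bootstrap iteration through smoothness of functionals is in the spirit of Koltchinskii (2022).

Section 2 states the expansion and Section 3 treats calibration. Section 4 works out the rates in an example, Section 5 discusses the scope of the results, and Section 6 contains the proofs.

## 2. METHODOLOGY

Let $X_1,\dots,X_n$ be a random sample from a distribution $P$ on the line. Put $K_i=h^{-1}K\{(x-X_i)/h\}$, $\hat f=n^{-1}\sum K_i$ and $\mu=E\hat f$. The empirical loglikelihood ratio at a candidate value $g=g(x)$, and its signed root, are
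$$
l(g)=-2\sup\Big\{\sum\log(np_i):p_i\ge0,\ \sum p_i=1,\ \sum p_iK_i=g\Big\},\qquad s(g)=\operatorname{sgn}(\hat f-g)\,l(g)^{1/2}.
$$
The band is $\mathcal F(c)=\{g:l(g)(x)\le c\text{ for }0\le x\le1\}$. As in Hall and Owen (1989), let $M_1=\sup s(\mu)$ or $-\inf s(\mu)$, and $M_2=\sup|s(\mu)|$, the extrema being over $[0,1]$.

We impose three conditions, with $\gamma,\kappa\in(0,\frac12)$ fixed.

- The kernel is infinitely differentiable, $\int K=1$, and $K$ and all its derivatives decrease faster than any power.
- The bandwidth satisfies $n^{-1+\gamma}\le h\le n^{-\gamma}$.
- $P$ belongs to the class $\mathcal P_\kappa$ of distributions which have, on $[-\kappa,1+\kappa]$, a density $f$ with $\kappa\le f\le\kappa^{-1}$.

The kernel may take negative values and $f$ may be discontinuous. Let $\zeta$ be the centered Gaussian process on $[0,1]$ whose covariance function is the correlation function of $\hat f$. Let $G_{j0}$ be the distribution function of the variable obtained from $M_j$ on replacing $s(\mu)$ by $\zeta$.

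**THEOREM 2.1.** *Assume the above conditions, and fix $k\ge1$ and $j\in\{1,2\}$. There are functions $G_{j1},\dots,G_{j,k-1}$, depending on $P$ and $h$ but not on $n$, such that for every $\eta>0$ we have $\sup_u|G_{ji}(u)|=O(h^{-\eta})$ and*
$$
\sup_{-\infty<u<\infty}\Big|\operatorname{pr}(M_j\le u)-\sum_{i=0}^{k-1}(nh)^{-ij/2}G_{ji}(u)\Big|=O\{n^\eta(nh)^{-kj/2}\},\tag{2.1}
$$
*uniformly in $P\in\mathcal P_\kappa$ and in $h$.*

For the loglikelihood ratio itself, $j=2$, only integer powers of $(nh)^{-1}$ occur. In particular the Gaussian approximation is in error by at most $(nh)^{-1}n^{o(1)}$. The leading term depends on $P$, but under a mild extra condition it can be replaced by one that does not. Let $\zeta_0$ be the centered stationary Gaussian process with covariance $\int K(y)K(y+t)\,dy/\int K^2$, and define $M_j^0$ like $M_j$, using $\zeta_0$ on $[0,h^{-1}]$.

**COROLLARY 2.2.** *If in addition $f$ has a bounded Lipschitz constant on $[-\kappa,1+\kappa]$, then for every $\eta>0$,*
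$$
\sup_u|\operatorname{pr}(M_j\le u)-\operatorname{pr}(M_j^0\le u)|=O[n^\eta\{h+(nh)^{-j/2}\}].
$$

Hall and Owen's limit is the extreme value limit of $M_j^0$ (Bickel and Rosenblatt 1973). The strong approximation in their proof has a remainder containing $(nh)^{-1/2}\log n$, so it cannot detect the cancellation that occurs when $j=2$.

## 3. BOOTSTRAP CALIBRATION

### 3.1. The ordinary bootstrap

Fix a coverage level $\alpha\in(0,1)$. Let $l^*$ be the loglikelihood ratio of a resample drawn with replacement, and let $\hat c$ be the conditional $\alpha$-quantile of $\sup l^*(\hat f)$. This is Hall and Owen's calibration. Here and below quantiles are exact, without Monte Carlo error.

**THEOREM 3.1.** *Under the conditions of Theorem 2.1, for every $\eta>0$ and uniformly in $P\in\mathcal P_\kappa$,*
$$
\operatorname{pr}\{\mu\in\mathcal F(\hat c)\}=\alpha+O\{n^\eta(nh)^{-1}\}.
$$

### 3.2. The iterated bootstrap

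Put $b=n^{-1}(\log n)^2$. Let $\tilde P$ be the empirical distribution convolved with the uniform distribution on $[-b,b]$. The jitter is far smaller than $h$, and serves only to give the resampling distribution a bounded, positive density.

Define functionals $C_k$ of an arbitrary distribution $P$ as follows. Start from the constant $C_0=a_h=(2\log h^{-1})^{1/2}$, and put
$$
d_k(P)=\alpha\text{-quantile under }P\text{ of }\ \min(M_2,n)-C_k(\tilde P),\qquad C_{k+1}=C_k+d_k.\tag{3.1}
$$
In (3.1), $M_2$ is computed with the mean $\mu$ belonging to $P$, and truncation at $n$ keeps the quantiles finite. Thus $C_1(P)$ is the ideal critical value, and each later step corrects the error made by substituting $\tilde P$ for $P$. Set $\hat c_k=C_k(\tilde P)^2$. Its evaluation requires $k$ nested levels of resampling.

**THEOREM 3.2.** *Under the conditions of Theorem 2.1, for every fixed $k\ge1$ and $\eta>0$, and uniformly in $P\in\mathcal P_\kappa$,*
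$$
\operatorname{pr}\{\mu\in\mathcal F(\hat c_k)\}=\alpha+O\{n^\eta(nh)^{-k}\}.\tag{3.2}
$$
*Furthermore, with $\beta=\sup_{[0,1]}|\mu-f|$,*
$$
\operatorname{pr}\{f\in\mathcal F(\hat c_k)\}=\alpha+O[n^\eta\{(nh)^{-k}+(nh)^{1/2}\beta\}].\tag{3.3}
$$

Since $nh\ge n^\gamma$, a finite number of iterations makes the error in (3.2) smaller than any prescribed power of $n^{-1}$. Iteration alters only the contour, so the shape of the band is still set by empirical likelihood.

## 4. EXAMPLE

Take the Gaussian kernel, as Hall and Owen did for the Old Faithful data, and $h=n^{-1/5}$. We omit factors $n^{o(1)}$. For Lipschitz $f$, calibration by $M_2^0$ covers $\mu$ with error $O(n^{-1/5})$. Without any smoothness of $f$, the ordinary bootstrap has error $O(n^{-4/5})$. Two levels of resampling give $O(n^{-8/5})$, and three give $O(n^{-12/5})$.

Suppose next that the target is $f$, and that $f$ has two bounded derivatives. Then $\beta=O(h^2)$, and undersmoothing with $h=n^{-3/7}$ gives error $O(n^{-4/7})$ in (3.3) for $k=1$. If instead $f$ has bounded derivatives of all orders, and the Fourier transform of $K$ equals one near the origin, then $\beta$ is smaller than every power of $h$. In that case the rates for $\mu$ apply to $f$ as well.

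## 5. CONCLUSIONS

Two features of the finite parameter theory persist for bands: terms of odd order cancel in the two-sided case, and each bootstrap iteration gains a full power of the effective sample size. Neither requires smoothness of the density.

Our assumptions on the density are weaker than Hall and Owen's, but those on the kernel and bandwidth are stronger. We have not reduced the factor $n^\eta$ to a power of $\log n$, nor proved matching lower bounds. Regression and multivariate data are not treated.

## 6. PROOFS

### 6.1. Conventions and the signed root

Put $T=h^{-1}$, $N=nh$ and $\epsilon=N^{-1/2}$, so that $T^\gamma\le N\le n\le T^{1/\gamma}$. Write $a\prec a'$, or $a=O_\prec(a')$, if $a=O(T^\eta a')$ for each $\eta>0$. A quantity is *negligible* if it is $O(T^{-B})$ for each $B$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability.

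All objects, including $P$, may vary with $n$. Choosing the worst case for each $n$ then makes our bounds uniform. We also use a diagonal argument: if countably many variables are each at most $T^\eta$ w.o.p., for every $\eta$, then they are all $\prec1$ on one event of overwhelming probability.

Choose $R=R(h)$ with $\log T\le R\prec1$ such that $K$ and $K'$ are negligible outside $[-R/2,R/2]$. Multiply $K$ by a smooth cutoff so that it vanishes outside $[-R,R]$. From now on $K$ denotes this truncated kernel. Its decay bounds are uniform in $n$, and $\int K\to1$. The resulting changes in $\zeta$ and $\zeta_0$, and in their derivatives, have negligible variance, and so the changes in the processes are uniformly negligible w.o.p. The effect on $s$ is covered by Lemma 6.1.

Rescale by setting $Y_i=X_i/h$, $q(y)=f(hy)$ and $K_t(y)=K(t-y)$ for $0\le t\le T$. We work on a window $W=(-\rho,T+\rho)$ with $4R\le\rho\prec1$, and identify all points outside $W$. Let
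$$
\mathcal Q_\kappa=\Big\{q:\kappa\le q\le\kappa^{-1}\text{ on }W,\ h\int_Wq\le1-\kappa\Big\}.
$$
If $P\in\mathcal P_\kappa$ then $q\in\mathcal Q_{\kappa^2}$ for large $n$. Conversely, each $q\in\mathcal Q_\kappa$ defines a variable $Y$ with density $hq$ on $W$.

For a generalized function $\nu$, let $\|\nu\|_r=\sup|\nu(\psi)|$. The supremum is over $\psi\in C_c^\infty(W)$ which are supported in an interval of length 2 and whose derivatives of orders $0,\dots,r$ are bounded by 1. By a partition of unity, $\nu(K_t)$ and each of its $t$-derivatives are $O(\|\nu\|_r)$ for every $r$.

Put $z_n=\epsilon\sum_{i\le n}(\delta_{Y_i}-hq)$, so that $\sum\delta_{Y_i}=N(q+\epsilon z_n)$. Let $z_q$ be centered Gaussian with the same covariance:
$$
\operatorname{var}z_q(\psi)=q(\psi^2)-h\,q(\psi)^2\ge\kappa^2\int\psi^2.\tag{6.1}
$$
The inequality follows from Cauchy–Schwarz. Write $\sigma^2(t)$ for this variance when $\psi=K_t$.

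Consider a function of real variables and of generalized functions, depending on the latter only through a compact subinterval of $W$. Call it *tame* on a convex set if it is infinitely differentiable there, and if it and each of its derivatives are
$$
\prec\|g_1\|_r\cdots\|g_i\|_r\quad\text{for every }r,
$$
where $g_1,\dots,g_i$ ($i\ge0$) are the directions of differentiation in the generalized arguments. Tameness in $q$ means tameness on every $\mathcal Q_\kappa$. The derivatives extend by continuity to directions such as $\delta_y'''$, and Taylor's formula and the chain rule hold in each of the norms. We may enlarge $W$ a finite number of times without comment.

**LEMMA 6.1.** *There is a tame function $H_0(t,q,\nu)$, defined for $\|\nu\|_2\le\epsilon^{1/2}$ and for $q$ within $\|\cdot\|_2$-distance $\epsilon^{1/2}$ of $\mathcal Q_\kappa$, with the following properties. It is bounded away from zero and infinity, its formula does not involve $n$, and $H_0(t,q,0)=1/\sigma(t)$. For any sampling distribution, possibly discrete, with such a $q$, and whenever $\|z_n\|_2\le\log^2T$,*
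$$
s(\mu)(ht)=z_n(K_t)H_0(t,q,\epsilon z_n),\qquad |s(g)-s(\mu)|\le C|g-\mu|/\epsilon\quad\text{for }|g-\mu|\le\epsilon,
$$
*up to negligible errors.*

*Proof.* By Lagrange duality, $\frac12l(g)$ is the maximum of the concave function $\lambda\mapsto\sum\log[1+\lambda\{K_t(Y_i)-hg\}]$. Put $\lambda=\theta/(1+\theta hg)$, $\nu=\epsilon z_n$ and $y=(q+\nu)(K_t)-g$. For $|\theta|\le\theta_0$, a small constant, the function equals
$$
N\big[(q+\nu)\{\log(1+\theta K_t)\}-h^{-1}\log(1+\theta hg)\big]=N\{\theta y-\tfrac12\theta^2\Sigma(\theta)\}.\tag{6.2}
$$
Here $\Sigma$ has bounded derivatives of all orders in $(\theta,t,q,\nu,g)$, in each norm. It equals $\sigma^2(t)$ when $\theta=0$, $\nu=0$ and $g=q(K_t)$.

With $\theta=wy$, twice (6.2) becomes $Ny^2\{2w-w^2\Sigma(wy)\}$. By the implicit function theorem the expression in braces has a critical point near $w=\sigma^{-2}$. The critical value is near $\sigma^{-2}$ and has bounded derivatives. By concavity in $\lambda$, it gives the global maximum. Take $H_0$ to be its square root at $g=q(K_t)$. Both assertions follow for the truncated kernel.

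Truncation changes (6.2) negligibly, and (6.2) is at most $-cN$ at $\pm\theta_0$. Hence for both kernels the maximum lies in $(-\theta_0,\theta_0)$, and $l$ changes negligibly. The sign of $s$ can change only when $y$ is negligible. ∎

### 6.2. An integration by parts bound

Fix $A\ge1$, as large as we wish, and put $\tau=T^{-A}$ and $\Gamma=[0,T]\cap\tau^2\mathbb Z$. Let $\mathcal S$ be $[-1,1]$, $(-\infty,1]$ or $[-1,\infty)$. Take a smooth $\chi:\mathbb R\to[0,1]$ which equals 1 on $\mathcal S$, vanishes at distance $\tau$ or more from $\mathcal S$, and satisfies $y\chi'(y)\le0$ and $\chi^{(i)}=O(\tau^{-i})$. Take $\chi$ even when $\mathcal S=[-1,1]$. Define
$$
\Pi(x)=\prod_{t\in\Gamma}\chi\{x(t)\}.
$$
For $\mathbf t\in\Gamma^k$, let $\partial_{\mathbf t}\Pi$ be the derivative with respect to $x(t_1),\dots,x(t_k)$. We have the crude bound
$$
\sum_{\mathbf t\in\Gamma^k}|\partial_{\mathbf t}\Pi|=O(T^{k(1+3A)}).\tag{6.3}
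$$

Let $I$ be a union of disjoint closed intervals $I_j\subset[0,T]$, with midpoints $y_j$, whose number and lengths are $\prec1$. A *monomial* of degree $a$ is a function $p(t)=(t-y_j)^a1_{I_j}(t)$ on $I$. Let $\Omega=[-\log T,\log T]^L$ with $L\prec1$, and let $\phi$ denote the standard normal density in any dimension.

**LEMMA 6.2.** *Fix $k$ and $\ell$. Let $x(t,\xi)$ be tame on $[0,T]\times\Omega$, and let $\omega(t)>0$ and $1/\omega(t)$ be tame. Assume the following.*

*(a) There are a set $\Gamma'\subset\Gamma\cap I$ and a combination $w$ of monomials of degree at most $\ell$, with coefficients $\prec1$, such that for all $\xi\in\Omega$ we have $|x|<1$ on $\Gamma\setminus\Gamma'$ and $w\operatorname{sgn}x\ge1$ on $\Gamma'$.*

*(b) For each monomial $p$ of degree at most $2k+\ell$ there is $\mathbf v_p\in\mathbb R^L$ with $|\mathbf v_p|\prec1$ and $\mathbf v_p\cdot\nabla_\xi x=\omega p+\epsilon r_p$, where $r_p$ is tame on $I\times\Omega$.*

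*Then for every $F$ that is tame on $I^k\times\Omega$,*
$$
\mathcal L_k(F):=\int_\Omega\sum_{\mathbf t\in(\Gamma')^k}\partial_{\mathbf t}\Pi\{x(\cdot,\xi)\}\,F(\mathbf t,\xi)\,\phi(\xi)\,d\xi\prec1.
$$

*Proof.* By (a), $\partial_{\mathbf t}\Pi=0$ unless $\mathbf t\in(\Gamma')^k$. The case $k=0$ is trivial, so assume the result for $k-1$. Suppose that $\Xi$ is a sequence with $\mathcal L_k(F)\prec\Xi$ for all tame $F$. We shall show that
$$
\mathcal L_k(F)\prec1+\epsilon\Xi\quad\text{for all tame }F.\tag{6.4}
$$
Since $\epsilon\le T^{-\gamma/2}$, finitely many applications of (6.4), starting from (6.3), prove the lemma.

Call $F$ *special* if $F=\omega(t_i)p(t_i)F'$ for some $i$, with $p$ as in (b) and $F'$ tame and free of $t_i$. For such $F$, substitute $\omega p=\mathbf v_p\cdot\nabla x-\epsilon r_p$. The second term contributes $O_\prec(\epsilon\Xi)$. In the first, the chain rule turns the sum over $t_i$ into the derivative along $\mathbf v_p$ of a derivative of $\Pi$ of order $k-1$. Integration by parts gives
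$$
\mathcal L_{k-1}\{(\mathbf v_p\cdot\xi)F'-\mathbf v_p\cdot\nabla F'\}\prec1,
$$
together with boundary terms. These carry the factor $\exp(-\frac12\log^2T)$ and are negligible by (6.3). Thus (6.4) holds for special functions, and for sums of $O_\prec(1)$ of them.

For general $F$ it suffices to treat one product $I_{j_1}\times\dots\times I_{j_k}$. Put $F_1=F/\prod\omega(t_i)$. For $i=2,\dots,k$, let $\Delta_i=\prod(t_i-t_a)^2$, the product being over $a<i$ with $j_a=j_i$. Hermite interpolation in $t_i$ at these points $t_a$, each counted twice, gives
$$
F_{i-1}=P_i+\Delta_iF_i,
$$
where $P_i$ is a polynomial in $t_i$ of degree less than $2k$. If there are no such points, take $P_i=0$. Divided differences are averages of derivatives, so Newton's formula shows that $F_i$ and the coefficients of $P_i$ are tame. Moreover $\Delta_2\cdots\Delta_{i-1}$ is free of $t_i$. Hence, with $\Delta=\Delta_2\cdots\Delta_k$,
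$$
F=(\text{a sum of special functions})+\Delta F_k\prod\omega(t_i).
$$

If $\Delta(\mathbf t)\ne0$ the $t_i$ are distinct. Then $\partial_{\mathbf t}\Pi$ is a nonnegative multiple of $\prod\chi'\{x(t_i)\}$, and (a) gives $|\partial_{\mathbf t}\Pi|\le(-1)^k\partial_{\mathbf t}\Pi\prod w(t_i)$. Since $\Delta\ge0$,
$$
\Big|\mathcal L_k\Big\{\Delta F_k\prod\omega(t_i)\Big\}\Big|\le\sup|F_k|\,\Big|\mathcal L_k\Big\{\Delta\prod\omega(t_i)w(t_i)\Big\}\Big|.
$$
The last argument is $\omega(t_k)$ times a polynomial in $t_k$ of degree at most $2k+\ell$. It is therefore a sum of special functions, and (6.4) follows. ∎

### 6.3. Smoothing from within the sample

Let $q\in\mathcal Q_\kappa$. A *hybrid sum* is
$$
z=\epsilon\sum_{i\le n_1}(\delta_{Y_i}-hq)+v^{1/2}z_q+g,\qquad \tfrac12\le n_1/n+v\le1,
$$
with independent terms and a nonrandom shift satisfying $\|g\|_2\le1$. If $V$ is the variance (6.1), Bernstein's inequality gives
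$$
\operatorname{pr}\{|(z-g)(\psi)|\ge y\}\le2\exp\{-y^2/(2V+2\epsilon y\sup|\psi|)\}.\tag{6.5}
$$
Also $\|z\|_2\le\log T$ w.o.p. Indeed, integration by parts bounds $\|z-g\|_2$ by twice the supremum of $|(z-g)(1_J)|$ over intervals $J$ of length at most 2. For the empirical part, apply (6.5) to intervals with endpoints in $\epsilon\mathbb Z$ and use monotonicity. For the Gaussian part, use the maximal inequality for Brownian increments.

**LEMMA 6.3.** *Let $z$ be a hybrid sum, $Z(t)=z(K_t)$, $\lambda\sim a_h$ and $B>0$. There are a nonrandom $1\le\Lambda\prec1$ and a constant $\ell$ such that the following holds with probability $1-O(T^{-B})$. The set $\mathcal E=\{t:|Z(t)|\ge\lambda\sigma(t)\}$ is covered by at most $\Lambda$ intervals $I_j$, of length at most $\Lambda$ and more than $6R$ apart. Moreover $w\operatorname{sgn}Z\ge1$ on $\mathcal E$ for some combination $w$ of monomials of degree at most $\ell$, with coefficients $O(\Lambda^\ell)$.*

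*Proof.* W.o.p. $Z'$ and $Z''$ are uniformly $O(\log T)$. Take a mesh of spacing $1/\log T$, and call a mesh point *high* if $|Z|\ge(\lambda-C)\sigma$ there. For large $C$, the mesh point nearest to any point of $\mathcal E$ is high.

Fix $m$ mesh points at least $2R$ apart. Apply (6.5) to the functions $\psi=\sum\pm K_{t_i}/\sigma(t_i)$, for which $V\le m+O(h)$. All $m$ points are high with probability at most $T^{-m+o(1)}$. If $n_0$ is the largest size of a $2R$-separated set of high points, it follows that $E\binom{n_0}{m}\prec1$ for every $m$. Hence $n_0\prec1$ w.o.p. Cover $\mathcal E$ by $n_0$ intervals of radius $2R+1$, intersected with $[0,T]$, and repeatedly replace two that are within $6R$ by their convex hull. This gives the $I_j$ and $\Lambda$.

By (6.5) on the mesh, $\sup|Z'|\le C_B(\log T)^{1/2}$ with probability $1-O(T^{-B})$. Points of $\mathcal E$ at which $Z$ has opposite signs are then at least a constant $c_B$ apart. So if $Z$ has $m$ sign changes on $\mathcal E\cap I_j$, there are $m$ high points, at least $c_B/2$ apart, in an interval of length $\Lambda+1$.

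For such points the decay of $K$ gives $\sup|\psi|\le C_B'$ and $V\le C_B'm$, with $C_B'$ free of $m$. By (6.5), they are all high with probability $O(T^{-c_B'm})$, where $c_B'>0$ is also free of $m$. There are $T^{1+o(1)}$ configurations. Taking $m$ large, we find that with probability $1-O(T^{-B})$ no $I_j$ has more than a constant number $\ell$ of sign changes. On $I_j$ take $w=\pm\prod\{2(t-u_i)/c_B\}$, where the $u_i$ are the midpoints of the gaps of $\mathcal E\cap I_j$ across which the sign changes. ∎

Call $H(t,q,\nu)>0$ *admissible* if $H$ and $1/H$ are tame for $q\in\mathcal Q_\kappa$ and $\|\nu\|_2\le\epsilon^{1/2}$, and if $a_h\sigma(t)H(t,q,0)\le1+o(1)$ uniformly. We allow $H$ to depend tamely on further real parameters. For $|e|\le\epsilon$ and $\|z\|_2<\log^2T$, put
$$
x_{e,z}(t)=z(K_t)H(t,q,ez),\qquad\Psi_e(z)=\Pi(x_{e,z}).
$$
A *form* is a sum of a bounded number of expressions
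$$
\sum_{\mathbf t\in\Gamma^k}\partial_{\mathbf t}\Pi(x_{e,z})\,F(\mathbf t,z),
$$
where $F$ is tame in all its variables, which may include $e$, $q$ and the parameters. Forms, including $\Psi_e$, are set to zero when $\|z\|_2\ge\log^2T$. Within that ball, derivatives of forms are forms.

**LEMMA 6.4.** *If $\Theta$ is a form and $z$ is a hybrid sum, then $E\,\Theta(z)\prec1$.*

*Proof.* Consider one expression of order $k$. By (6.3) we may ignore events of probability $O(T^{-B})$, where $B=k(1+3A)$. With $\omega(t)=H(t,q,0)$ we have
$$
x_{e,z}(t)=\omega(t)z(K_t)+\epsilon\times(\text{a tame function}).\tag{6.6}
$$
Admissibility therefore provides $\lambda_0\sim a_h$ and $\lambda=\lambda_0-C$ with the following property. Suppose that $\|z_0\|_2\le2\log T$ and $\|z'-z_0\|_2\le2$, and put
$$
\Gamma'=\{t\in\Gamma:|z_0(K_t)|\ge\lambda_0\sigma(t)\}.
$$
Then $|x_{e,z'}|<1$ on $\Gamma\setminus\Gamma'$. On $\Gamma'$, the sign of $x_{e,z'}$ is that of $z_0(K_t)$, and $|z'(K_t)|\ge\lambda\sigma(t)$.

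Take $\Lambda$ and $\ell$ from Lemma 6.3, and put $\varrho=(\Lambda\log^2T)^{-1}$. We shall split $z=z_0+z_1$ with $\|z_1\|_2\le1$ w.o.p. Then $\Gamma'\subset\mathcal E$, with matching signs. Thus, outside an ignorable event, intervals $I_j$ and a function $w$ as in Lemma 6.3 exist for $\Gamma'$, and we choose them as functions of $z_0$ alone. Let $p$ range over the $O(\Lambda)$ monomials of degree at most $2k+\ell$. On polynomials of bounded degree, convolution with $K$ or with $K*\phi$ is triangular and has a bounded inverse.

*Case 1: $v\ge\frac14$.* By (6.1) we may take $z_1=\varrho\mathcal N$, where $\mathcal N$ is white noise on $W$ independent of $z_0$. For a monomial $p$ of degree $a$ on $I_j$, choose a polynomial whose convolution with $K$ is $(t-y_j)^a$. Let $g_p$ be its restriction to the $R$-neighborhood of $I_j$. Then $K*g_p=p$ on $I$.

Let $\xi$ be the coordinates of $\mathcal N$ in an orthonormal basis of the span of the $g_p$, and let $\mathbf v_p$ represent $g_p/\varrho$. Then $z$ is affine in $\xi$, its derivative in a unit direction has norm $O(\varrho)$, and $\mathbf v_p\cdot\nabla z(K_t)=p(t)$ on $I$.

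*Case 2: $n_1\ge n/4$.* Let $Q$ be the law of $U+V$, where $U$ is uniform on $W$ and $V$ is an independent standard normal variable. Since $q\in\mathcal Q_\kappa$, each $Y_i$ may be drawn from $Q$ with probability $\varrho^2h|W|$, and from a residual law otherwise. Let $\mathcal B$ be the set of indices drawn from $Q$. W.o.p. its size $n_2$ is of exact order $n\varrho^2$. Put
$$
z_1=\epsilon\sum_{i\in\mathcal B}(\delta_{U_i+V_i}-Q).
$$
Given $\mathcal B$ and $z_0=z-z_1$, the pairs $(U_i,V_i)$ are independent copies of $(U,V)$. By Bernstein's inequality, w.o.p. $\|z_1\|_2\le1$ and each interval of length 2 contains $O(N\varrho^2)$ of the points $U_i+V_i$.

Choose a polynomial whose convolution with $K'*\phi$ is $(t-y_j)^a$, and let $g_p$ be its restriction to the $2R$-neighborhood of $I_j$. Since $R\ge\log T$, the function $K'*\phi*g_p-p$ and its derivatives are negligible on $I$. In the space of the vector $(V_i)_{i\in\mathcal B}$, let $\mathbf v_p$ have components $-|W|g_p(U_i)/(\epsilon n_2)$. Then $|\mathbf v_p|\prec1$ w.o.p., and
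$$
\mathbf v_p\cdot\nabla z(K_t)=\frac{|W|}{n_2}\sum_{i\in\mathcal B}g_p(U_i)K'(t-U_i-V_i).
$$
This sum has conditional mean $(K'*\phi*g_p)(t)$. Its terms and its variance are $\prec N^{-1}$, and the same is true after differentiation in $t$. Bernstein's inequality on a fine grid shows that w.o.p. the sum differs from $p$ by $O_\prec(\epsilon)$ on $I$, together with all its $t$-derivatives.

Let $\xi$ be the coordinates of $(V_i)$ in an orthonormal basis of the span of the $\mathbf v_p$, which does not depend on $(V_i)$. By Cauchy–Schwarz and the bound on local counts, the derivative of $z$ in a unit direction has $\|\cdot\|_2$-norm $O(\varrho)$ at the realized value of $\xi$. Again by Cauchy–Schwarz, a derivative of order $r\ge2$ in unit directions has $\|\cdot\|_r$-norm at most $\epsilon$, at every $\xi$. Hence $\epsilon^{-1}\{\mathbf v_p\cdot\nabla z(K_t)-p(t)\}$ is tame on the whole of $I\times\Omega$.

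*Conclusion in both cases.* Condition on everything except $\xi$, which is then standard normal of dimension $L=O(\Lambda)$. W.o.p. its realized value lies in $\Omega$. If the good events above occur for one $\xi\in\Omega$, then the derivative bounds and $\operatorname{diam}\Omega=O(\Lambda^{1/2}\log T)$ give $\|z(\xi)-z_0\|_2\le2$ throughout $\Omega$. Thus $x$ and $F$ are tame in $\xi$, condition (a) of Lemma 6.2 holds, and (b) follows from (6.6). That lemma bounds the conditional integral over $\Omega$. What remains lies within the ignorable events. ∎

### 6.4. A general expansion

**PROPOSITION 6.5.** *Let $H$ be admissible. There are an integer $J=J(A,\gamma)$ and tame functions $\pi_i$ of $q$ and the parameters such that*
$$
\operatorname{pr}\{x_{\epsilon,z_n}(t)\in\mathcal S\text{ for }0\le t\le T\}=\sum_{i<J}\epsilon^i\pi_i+O_\prec(\tau).
$$
*For given $h$, the $\pi_i$ depend on $n$ only through $H$. The term $\pi_0=E\,\Pi(x_{0,z_q})$ is within $O_\prec(\tau)$ of $\operatorname{pr}\{x_{0,z_q}(t)\in\mathcal S\text{ for all }t\}$. If $\mathcal S=[-1,1]$ then $\pi_i=0$ for odd $i$.*

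*Proof. Step 1: smoothing the indicator.* Write $x=x_{e,z}$. Since $x'\prec1$, the indicator of $\{x(t)\in\mathcal S\text{ for all }t\}$ lies between $\Pi\{(1+2\tau)x\}$ and $\Pi(x)$. The $\theta$-derivative of $\Pi(\theta x)$ is a form for the admissible function $\theta H$, where $1\le\theta\le1+2\tau$. By Lemma 6.4 the two expectations differ by $O_\prec(\tau)$. This proves the assertion about $\pi_0$, and reduces the problem to expanding $E\Psi_\epsilon(z_n)$.

*Step 2: contraction.* With $D$ denoting differentiation in $z$, define
$$
\mathcal A_i(g)\Theta=\int D^i\Theta[\delta_y,\dots,\delta_y]\,g(y)\,dy.
$$
We claim that if $\Theta$ is a form, then $\mathcal A_i(g)\Theta$ is $\|g\|_r$ times a form, for each $r$. It suffices to prove that an $i$-linear map with $|\mathcal M[g_1,\dots,g_i]|\le\prod\|g_a\|_r$ satisfies
$$
\Big|\int\mathcal M[\delta_y,\dots,\delta_y]\,g(y)\,dy\Big|\le C\|g\|_r,\tag{6.7}
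$$
and to apply this to each coefficient of $D^i\Theta$ and to its derivatives.

For each integer $j$, let $g_{1j},\dots,g_{ij}$ be derivatives, of order at most $r$, of a point mass in $[j-1,j+1]$. Any signed sum $\sum_j\pm g_{aj}$ has norm at most 5. Take independent random signs $s_{aj}$ for $a<i$, and put $s_{ij}=\operatorname{sgn}(\mathcal M[g_{1j},\dots,g_{ij}])\prod_{a<i}s_{aj}$. The classical averaging identity
$$
\sum_j|\mathcal M[g_{1j},\dots,g_{ij}]|=E\,\mathcal M\Big[\sum_js_{1j}g_{1j},\dots,\sum_js_{ij}g_{ij}\Big]
$$
bounds the left side by $5^i$. Therefore the $C^r[j-1,j+1]$-norms of $y\mapsto\mathcal M[\delta_y,\dots,\delta_y]$ have a bounded sum over $j$. A partition of unity gives (6.7).

Write $\mathcal A_i=\mathcal A_i(q)$. With expectation taken over the directions only, define
$$
\mathcal D_a\Theta=h^{-1}\big\{E\,D^a\Theta[(\delta_Y-hq)^{\otimes a}]-E\,D^a\Theta[(h^{1/2}z_q)^{\otimes a}]\big\}.
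$$
Then $\mathcal D_a=0$ for $a\le2$. As an operator, the first expectation equals $(-h\mathcal A_1)^a+h\sum_{i\ge1}\binom ai\mathcal A_i(-h\mathcal A_1)^{a-i}$. The second vanishes for odd $a$ and equals $(a-1)!!\,h^{a/2}(\mathcal A_2-h\mathcal A_1^2)^{a/2}$ for even $a$. Both contain a factor $h$, so $\mathcal D_a$ maps forms to forms.

*Step 3: replacement by Gaussian terms.* Let $z$ be a hybrid sum with zero shift, and let $\|g\|_2\le1$. Taylor's formula, with Lemma 6.4 applied to $z+\theta g$, gives up to a negligible term
$$
E\Psi_e(z+g)=\sum_{a<m}\frac1{a!}E\,D^a\Psi_e(z)[g^{\otimes a}]+O_\prec(\|g\|_2^m).\tag{6.8}
$$
Let $\mathsf F$ and $\mathsf G$ be the laws of $\epsilon(\delta_Y-hq)$ and $\epsilon h^{1/2}z_q$. With products denoting convolution, Bergström's identity is
$$
\mathsf F^n=\sum_{j<J}\binom nj(\mathsf F-\mathsf G)^j\mathsf G^{n-j}+\sum_{i=0}^{n-J}\binom{n-1-i}{J-1}(\mathsf F-\mathsf G)^J\mathsf F^i\mathsf G^{n-J-i}.\tag{6.9}
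$$
Integrate $\Psi_\epsilon$ against both sides. In each term the factor multiplying the power of $\mathsf F-\mathsf G$ is the law of a hybrid sum $z$. By (6.8), integration of $E\Psi_\epsilon(z+\cdot)$ against $(\mathsf F-\mathsf G)^j$ gives
$$
h^j\sum_{\mathbf a}\frac{\epsilon^{|\mathbf a|}}{\mathbf a!}E\,\mathcal D_{a_1}\cdots\mathcal D_{a_j}\Psi_\epsilon(z)+O_\prec(\epsilon^m),
$$
where the sum is over $a_1,\dots,a_j\ge3$ with $|\mathbf a|<m$. Gaussian shifts of norm exceeding $\epsilon\log T$ contribute negligibly.

The coefficients in the second sum of (6.9) add up to $\binom nJ$. By Lemma 6.4 that sum contributes $O_\prec(\epsilon^J+n^J\epsilon^m)$. Choose $J$ and then $m$, depending only on $A$ and $\gamma$, so that $\epsilon^J+n^J\epsilon^m\le\tau$. Since $n^{-1}=h\epsilon^2$, we obtain $E\Psi_\epsilon(z_n)=\varphi(\epsilon)+O_\prec(\tau)$, where
$$
\varphi(e)=\sum_{j<J}\sum_{\mathbf a}\frac{e^{|\mathbf a|-2j}\prod_{i<j}(1-ihe^2)}{j!\,\mathbf a!}\,E\Big[(\mathcal D_{a_1}\cdots\mathcal D_{a_j}\Psi_e)\{(1-jhe^2)^{1/2}z_q\};\ \|z_q\|_2\le\log T\Big].
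$$

By Lemma 6.4 every derivative of $\varphi$ is $\prec1$ on $[-\epsilon,\epsilon]$. Taylor expansion at zero gives the required series. Each coefficient is the expectation of a form with $e=0$ whose functions $F$ are polynomials in $z$. Such a form has a natural definition for all $z$, and dropping the restriction on $\|z_q\|_2$ has a negligible effect. Define $\pi_i=E\,\Theta_i(q,z_q)$ to be the unrestricted expectation.

If $\chi$ is even then $\Psi_{-e}(-z)=\Psi_e(z)$. Derivatives of order $|\mathbf a|$ therefore change by the factor $(-1)^{|\mathbf a|}$ under $(e,z)\mapsto(-e,-z)$. As $z_q$ is symmetric, $\varphi$ is even, and for the same reason the odd $\pi_i$ vanish.

*Step 4: tameness.* The covariance of $z_q$ is $\int\delta_y\otimes\delta_y\,q(y)\,dy-h\,q\otimes q$. The usual formula for differentiating a Gaussian expectation with respect to the covariance gives
$$
D_q\{E\,\Theta(q,z_q)\}[g]=E\big\{D_q\Theta[g]+\tfrac12\mathcal A_2(g)\Theta-h\,\mathcal A_1(g)\mathcal A_1\Theta\big\}(q,z_q).
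$$
By Step 2 the expression in braces on the right is, for each $r$, $\|g\|_r$ times a form of the same polynomial kind. Derivatives in the parameters are also such forms. Iterating and applying Lemma 6.4, we find that $\pi_i$ is tame. ∎

### 6.5. Proofs of Theorem 2.1 and Corollary 2.2

Write $\zeta(t)=z_q(K_t)/\sigma(t)$ on the new scale. For fixed $c>0$ and either sign,
$$
\operatorname{pr}\{\max_\Gamma(\pm\zeta)\le a_h-c\}\ \text{is negligible},\qquad\operatorname{pr}(\sup|\zeta|>a_h+c)\to0.\tag{6.10}
$$
The second statement follows from Rice's bound $\operatorname{pr}(\sup|\zeta|>u)\le CTe^{-u^2/2}$, valid because $\zeta'$ has bounded variance.

For the first, select about $T/\log T$ grid points at least $\log T$ apart. Their correlations are at most $(\log T)^{-4}$. By Slepian's inequality, the probability that all the selected values lie below a level can only increase if every correlation is raised to that bound. The common component of the resulting variables is at most $1/\log T$ w.o.p. So the probability is at most $\Phi(a_h-c/2)^{T/(2\log T)}$ plus a negligible term, where $\Phi$ is the standard normal distribution function. This is negligible.

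Take $A\ge k/\gamma$, so that $\tau\le N^{-k}$. For $a_h-2\le u\le\log^2T$ the function $H_0/u$ is admissible, with $u$ as a parameter. Lemma 6.1 and Proposition 6.5 give (2.1) for $a_h-1\le u\le\frac12\log^2T$, with $G_{ji}=\pi_{i\times j}$ for $i\ge1$. The negligible errors from truncating the kernel are absorbed because the $\pi_i$ are tame in $u$.

Outside this range put $G_{ji}=0$ for $i\ge1$. Above it, both $\operatorname{pr}(M_j>u)$ and $1-G_{j0}(u)$ are negligible. At $u=a_h-1$, every $\Theta_i$ vanishes outside the first event in (6.10) with $c=\frac12$, so every $\pi_i$ is negligible. Thus $\operatorname{pr}(M_j\le a_h-1)\prec\tau$, and monotonicity covers all smaller $u$. This proves Theorem 2.1.

For the corollary, let $\xi$ be standard normal and independent of $z_q$. Then $z_q+h^{1/2}\xi q$ has the law of $q^{1/2}\mathcal N$, where $\mathcal N$ is white noise. Apply (6.8) with $m=2$ and $g=h^{1/2}\xi q$, on the event $|\xi|\le\log T$. The linear term has mean zero, so
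$$
E\Psi_0(q^{1/2}\mathcal N)=\pi_0(u)+O_\prec(h).
$$
The Lipschitz condition gives $q(y)^{1/2}/\sigma(t)=(\int K^2)^{-1/2}+O\{h(1+|y-t|)\}$. Therefore $\mathcal N(q^{1/2}K_t)/\sigma(t)$ differs from $\zeta_0(t)=\mathcal N(K_t)/(\int K^2)^{1/2}$ by a Gaussian process of variance $O(h^2)$. By a union bound on $\Gamma$, the difference is uniformly $O_\prec(h)$ w.o.p.

The bounds on the indicator in Step 1, and tameness of $\pi_0$, now give $\operatorname{pr}(M_j^0\le u)=\pi_0(u)+O_\prec(h)$ for $a_h-1\le u\le\frac12\log^2T$. Monotonicity handles the other values of $u$, and Theorem 2.1 with $k=1$ completes the proof. ∎

### 6.6. Proof of Theorem 3.2

Take $\mathcal S=[-1,1]$, and fix $A$ so that $\tau\le N^{-k}$ for the largest $k$ required. We show by induction that there are tame functions $c_i(q)$, with $c_0=o(1)$, such that uniformly on every $\mathcal P_\kappa$,
$$
d_i(P)=N^{-i}c_i(q)+O_\prec(\tau).\tag{6.11}
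$$
We need two preliminary facts.

*Inversion.* Let $\pi^0(q,u)$ be the leading term in Proposition 6.5 for $H=H_0/u$. Since $\zeta$ has unit variance, the Gaussian isoperimetric inequality (see Azaïs and Wschebor 2009, Chapter 2) gives
$$
G_{20}(u+v)\ge\Phi[\Phi^{-1}\{G_{20}(u)\}+v],\qquad v>0.
$$
Take $v=\tau^{1/2}$, and recall that $\pi^0=G_{20}+O_\prec(\tau)$ and $\partial_u^2\pi^0\prec1$. It follows that $\partial_u\pi^0$ is bounded below by a positive constant wherever $\alpha/2\le\pi^0\le(1+\alpha)/2$.

Consider now a function of the type
$$
\pi(q,u,w)=\pi^0\{q,a_h+u+a(q)\}+N^{-1}\pi^1(q,u,w),\qquad|u|\le1,\quad0\le w\le1,\tag{6.12}
$$
where $a$ and $\pi^1$ are tame and $a=o(1)$. By (6.10) and the slope bound, the equation $\pi=\alpha$ has a unique root $u(q,w)$, which is $o(1)$. By implicit differentiation, both $u(q,w)$ and $N\partial_wu(q,w)$ are tame. A distribution function equal to $\pi+O_\prec(\tau)$ for $|u|\le\frac12$ has $\alpha$-quantile $u(q,w)+O_\prec(\tau)$. Applied to the expansion for $M_2-a_h$, this proves (6.11) for $i=0$.

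*Extension.* Let $c(q)$ be tame. We need to evaluate it at arguments which are close to $\mathcal Q_\kappa$ but are not bounded functions. Let $S_\delta$ be convolution with a fixed smooth probability density on $[-1,1]$, rescaled by $\delta$. With $\delta=\epsilon^{1/8}$, put
$$
\bar c(\nu)=\sum_{i=1}^m(-1)^{i-1}\binom mi\,c(S_{i\delta}\nu).
$$
If $\|\nu'\|_2\le\epsilon^{1/2}$ then $\sup|S_{i\delta}\nu'|\le C\delta^{-3}\epsilon^{1/2}\to0$. Also, averaging translates preserves the bounds defining $\mathcal Q_\kappa$ and does not increase the norms, once the window is enlarged. Hence $\bar c$ is defined and tame within distance $\epsilon^{1/2}$ of $\mathcal Q_\kappa$.

For $q\in\mathcal Q_\kappa$, the $i$th derivative of $\theta\mapsto S_\theta q$ is bounded in $\|\cdot\|_i$. Thus $\theta\mapsto c(S_\theta q)$ has derivatives $\prec1$. The quantity $\bar c(q)-c(q)$ is, up to sign, an $m$th difference of this function. For large fixed $m$ it is therefore $O_\prec(\delta^m)=O_\prec(\tau)$.

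*The induction step.* Assume (6.11) for $i<k$. Let $S$ be convolution with the uniform law on $[-b/h,b/h]$. Since $b/h=N^{-1}\log^2n$,
$$
\|Sg-g\|_{r+1}\prec N^{-1}\|g\|_r.\tag{6.13}
$$
The rescaled density of $\tilde P$ is $\tilde q=S(q+\epsilon z_n)$. Cells of length $b/2$ in $[-\kappa,1+\kappa]$ have expected counts of order $\log^2n$, so Chernoff's bound shows that $\tilde P\in\mathcal P_{\kappa/2}$ w.o.p. Consequently, w.o.p.,
$$
d_i(\tilde P)=N^{-i}\bar c_i\{S(q+\epsilon z_n)\}+O_\prec(\tau),\qquad i<k.\tag{6.14}
$$

Introduce the threshold
$$
U(q,\nu,u,w)=a_h+u+\sum_{i<k-1}N^{-i}\bar c_i\{S(q+\nu)\}+w\big[\bar c_{k-1}\{S(q+\nu)\}-\bar c_{k-1}(Sq)\big].
$$
It is tame and equals $a_h+u+o(1)$, so $H_0/U$ is admissible. At $\nu=0$ it does not depend on $w$. Because the odd terms vanish, Proposition 6.5 gives
$$
\operatorname{pr}\{M_2\le U(q,\epsilon z_n,u,w)\}=\pi(q,u,w)+O_\prec(\tau),
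$$
with $\pi$ of the type (6.12). Put $w_k=N^{1-k}$. By (6.14), for $|u|\le\frac34$,
$$
\operatorname{pr}\{M_2-C_{k-1}(\tilde P)\le u\}=\pi(q,u,0)+O_\prec(\tau),
$$
$$
\operatorname{pr}\{M_2-C_k(\tilde P)\le u\}=\pi\{q,u+w_k\bar c_{k-1}(Sq),w_k\}+O_\prec(\tau).\tag{6.15}
$$
Since $M_2<n$ w.o.p., inversion gives, up to $O_\prec(\tau)$,
$$
u(q,0)=d_{k-1}(P)=w_k\bar c_{k-1}(q),\qquad d_k(P)=u(q,w_k)-w_k\bar c_{k-1}(Sq).
$$
Hence (6.11) holds for $i=k$, with
$$
c_k(q)=\int_0^1N\partial_wu(q,\theta w_k)\,d\theta+\int_0^1D\bar c_{k-1}\{Sq+\theta(q-Sq)\}[N(q-Sq)]\,d\theta.
$$
The first integral is tame by the inversion step, and the second by (6.13). This completes the induction.

Now $d_k(P)\prec N^{-k}$. Since $\partial_u\pi\prec1$, (6.15) yields
$$
\operatorname{pr}\{M_2\le C_k(\tilde P)+u\}=\alpha+O_\prec(N^{-k}+|u|),\tag{6.16}
$$
a bound which is trivial for $|u|>\frac12$. As $C_k(\tilde P)>0$ w.o.p., the case $u=0$ is (3.2).

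For (3.3) we may assume that $\beta\le\epsilon$. By Lemma 6.1, w.o.p. $\sup|s(f)-s(\mu)|\le CN^{1/2}\beta$, up to a negligible term. Apply (6.16) with $u$ equal to plus and minus this bound. ∎

### 6.7. Proof of Theorem 3.1

By (6.16) with $k=1$, it suffices to prove that $\hat c^{1/2}=C_1(\tilde P)+O_\prec(N^{-1})$ w.o.p. Condition on a sample with $\|z_n\|_2\le\log T$ and $\tilde P\in\mathcal P_{\kappa/2}$. Couple an ordinary resample with a sample from $\tilde P$ by adding independent jitters. Let $z^*$ and $z^\dagger$ be the corresponding versions of $z_n$. The two rescaled sampling distributions are $q_n=q+\epsilon z_n$ and $\tilde q=Sq_n$, and (6.13) gives $\|q_n-\tilde q\|_3\prec N^{-1}$.

Let $\psi$ have a bounded Lipschitz constant and support of bounded length. Then $(z^*-z^\dagger)(\psi)$ is a sum of independent centered terms of size $O(\epsilon b/h)$, with total variance $O(b^2/h^2)$. By Bernstein's inequality it is $O_\prec(N^{-1})$ w.o.p.

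A union bound on a fine grid makes this uniform over the functions $\psi_{j,v}(y)=(y-v)_+\psi_0(y-j)$. Here $j$ is an integer, $|v-j|\le2$, and $\psi_0$ is a fixed smooth cutoff equal to 1 on $[-2,2]$. Every test function in the definition of $\|\cdot\|_2$ equals $\int\psi''(v)\psi_{j,v}\,dv$ for some $j$. Hence $\|z^*-z^\dagger\|_2\prec N^{-1}$ w.o.p.

By Lemma 6.1 the two versions of $M_2$ differ by $O_\prec(N^{-1})$ w.o.p. The inversion step of Section 6.6, applied under $\tilde P$, shows that their $\alpha$-quantiles also differ by $O_\prec(N^{-1})$. These quantiles are $\hat c^{1/2}$ and $C_1(\tilde P)$. ∎

## REFERENCES

Azaïs, J.-M. and Wschebor, M. (2001). On the regularity of the distribution of the maximum of one-parameter Gaussian processes. *Probab. Theory Related Fields* **119**, 70–98.

Azaïs, J.-M. and Wschebor, M. (2009). *Level Sets and Extrema of Random Processes and Fields*. Wiley.

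Bally, V. and Caramellino, L. (2016). Asymptotic development for the CLT in total variation distance. *Bernoulli* **22**, 2442–2485.

Beran, R. (1987). Prepivoting to reduce level error of confidence sets. *Biometrika* **74**, 457–468.

Bergström, H. (1951). On asymptotic expansions of probability functions. *Skand. Aktuarietidskr.* **34**, 1–34.

Bickel, P. J. and Rosenblatt, M. (1973). On some global measures of the deviations of density function estimates. *Ann. Statist.* **1**, 1071–1095.

Cattaneo, M. D., Masini, R. P. and Underwood, W. G. (2026). Higher-order Yurinskii coupling. arXiv:2611.41795.

Chen, S. X. (1996). Empirical likelihood confidence intervals for nonparametric density estimation. *Biometrika* **83**, 329–341.

Chernozhukov, V., Chetverikov, D. and Kato, K. (2014). Anti-concentration and honest, adaptive confidence bands. *Ann. Statist.* **42**, 1787–1818.

DiCiccio, T., Hall, P. and Romano, J. (1991). Empirical likelihood is Bartlett-correctable. *Ann. Statist.* **19**, 1053–1061.

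Hall, P. (1991). On convergence rates of suprema. *Probab. Theory Related Fields* **89**, 447–455.

Hall, P. (1993). On Edgeworth expansion and bootstrap confidence bands in nonparametric curve estimation. *J. Roy. Statist. Soc.* B **55**, 291–304.

Hall, P. and Martin, M. A. (1988). On bootstrap resampling and iteration. *Biometrika* **75**, 661–671.

Hall, P. and Owen, A. B. (1989). Empirical likelihood confidence bands in curve estimation. Technical Report 324, Department of Statistics, Stanford University.

Imai, S. (2026). Satterthwaite-type approximation for suprema of Studentized empirical processes. arXiv:2612.45061.

Koike, Y. (2026). High-dimensional bootstrap and asymptotic expansion. arXiv:2404.05006, version of March 2026.

Koltchinskii, V. (2022). Estimation of smooth functionals in high-dimensional models: bootstrap chains and Gaussian approximation. *Ann. Statist.* **50**, 2386–2415.

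Owen, A. B. (1988). Empirical likelihood ratio confidence intervals for a single functional. *Biometrika* **75**, 237–249.

Slepian, D. (1962). The one-sided barrier problem for Gaussian noise. *Bell System Tech. J.* **41**, 463–501.

arXiv:2612.33613. High-dimensional Edgeworth expansion and bootstrap coverage for componentwise self-normalized sums. Preprint.

arXiv:2612.50355. Edgeworth expansions for high-dimensional maxima: higher-order inference from pooled moments. Preprint.
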